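# Approximation Thresholds for Crashing an Activity Network with Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Morton proved that it is NP-hard to minimize the expected span of a project by continuous crashing when one disruption of random time and magnitude may occur. We determine how well this problem can be approximated. Suppose that the disruption has $K$ listed scenarios and that every crashing option has effectiveness at most a fixed rational $\bar e\in(0,1)$. For each fixed $K$, we give a polynomial-time algorithm with ratio $1/(1-\bar e)$. We prove that every smaller constant ratio is NP-hard to achieve, already with one scenario and nonnegative delays. When $K$ is part of the input, the best polynomial-time ratio is $\Theta(K/\log K)$, where the lower bound assumes the Exponential Time Hypothesis. Both lower bounds use precedence-dependent durations, as the model allows. Finally, for $\bar e=1$ and one scenario that occurs at time zero with probability one, it is NP-hard to decide whether the optimal value is zero.

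## 1 Introduction

Crashing spends a limited resource to shorten the activities of a project. With known durations and continuous crashing decisions, the best allocation solves a linear program (Fulkerson 1961, Kelley 1961). Discrete decisions make the problem NP-hard (De et al. 1997), and the approximability of that variant has been studied by Skutella (1998) and Svensson (2013), among others. Hardness results are also known for adversarial delays; see Wu et al. (2026) for recent work.

Yang and Morton (2022) introduced a model in which crashing is continuous, but a random disruption changes the durations of the activities that have not yet started. Their Theorem 3 and Corollary 4 show that the model is NP-hard with one scenario, occurring at time zero with probability one. The reduction uses crashing options that erase an activity entirely, a disruption that shortens some durations, and freedom in classifying an activity that starts exactly at the disruption time. It cannot give an approximation gap above $7/6$, as we explain in Section 3.4. They also develop an exact decomposition method. We know of no stronger hardness result for this model, and of no approximation guarantee.

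In this paper, we replace their NP-hardness theorem by matching upper and lower bounds. Let $K$ be the number of scenarios, and let a fixed rational $\bar e\in(0,1)$ bound the effectiveness of the crashing options.

- For every fixed $K\ge1$, the best constant ratio achievable in polynomial time is exactly $1/(1-\bar e)$, unless P = NP. The algorithm handles arbitrary networks, disruption times, and changes in duration of either sign. The lower bound needs none of the three features above, although, like the earlier reduction, it uses precedence-dependent durations.
- When $K$ is part of the input, no constant ratio is achievable unless P = NP. Under the Exponential Time Hypothesis (ETH), the best ratio is $\Theta(K/\log K)$.

In addition, in the exact setting of their Corollary 4, where $\bar e=1$ is allowed, no finite ratio is achievable unless P = NP.

The two main lower bounds come from one reduction, which turns a monotone Boolean formula into a crashing instance. Its source problem, minimum monotone satisfying assignment, was studied by Alekhnovich et al. (2001) and recently by Guruswami et al. (2026). The hard formulas that we use for large $K$ combine the disperser encoding of Umans (1999) with the hashing argument of Marx (2013). We claim no novelty for that auxiliary step.

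Section 2 states the model. Section 3 proves the lower bounds, and Section 4 develops the matching algorithms. Section 5 lists remaining questions.

## 2 Problem Formulation

Nomenclature:

| Symbol | Meaning |
|---|---|
| $I$, $\mathcal A$ | activities and arcs of an acyclic network, in which $S$ precedes and $T$ follows every other activity |
| $J_i$ | crashing options of activity $i$ (possibly none) |
| $e_{ij}$, $b_{ij}$, $\bar x_{ij}$ | effectiveness, unit cost, and upper bound of an option |
| $B$ | budget |
| $D_{ik}\ge0$ | nominal length of arc $(i,k)$ |
| $\Omega$ | scenarios, with $K=\lvert\Omega\rvert$ |
| $p^\omega$, $p^0$ | probabilities of scenario $\omega$ and of no disruption |
| $H^\omega\ge0$ | disruption time |
| $d^\omega_{ik}$ | change in length, with $D^\omega_{ik}:=D_{ik}+d^\omega_{ik}\ge0$ |
| $t,x$ and $t^\omega,x^\omega$ | start times and crashing decisions, nominally and in scenario $\omega$ |
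| $G_i^\omega\in\{0,1\}$ | indicator that activity $i$ is disrupted |

Let $\mathcal X$ be the set of vectors $x$ with $0\le x_{ij}\le\bar x_{ij}$, $\sum_jx_{ij}\le1$, and $\sum_{i,j}b_{ij}x_{ij}\le B$. Write $c_i(x)=1-\sum_je_{ij}x_{ij}$. With its big-$M$ constraints written as implications, model (2) of Yang and Morton is as follows, where the constraints range over all activities, arcs, and scenarios:

$$
\begin{aligned}
z^*=\min\quad&p^0t_T+\sum_{\omega\in\Omega}p^\omega t_T^\omega&&\text{(1a)}\\
\text{s.t.}\quad&x\in\mathcal X,\quad t\ge0,\quad t_k-t_i\ge D_{ik}\,c_i(x)&&\text{(1b)}\\
&x^\omega\in\mathcal X,\quad t_k^\omega-t_i^\omega\ge(D_{ik}+d_{ik}^\omega G_i^\omega)\,c_i(x^\omega)&&\text{(1c)}\\
&G_i^\omega=0\ \Rightarrow\ t_i\le H^\omega,\quad t_i^\omega=t_i,\quad x^\omega_{ij}=x_{ij}\ \ \forall j\in J_i&&\text{(1d)}\\
&G_i^\omega=1\ \Rightarrow\ t_i\ge H^\omega,\quad t_i^\omega\ge H^\omega.&&\text{(1e)}
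\end{aligned}
$$

A *plan* is a feasible solution, and a *nominal schedule* is a pair $(t,x)$ satisfying (1b). Both $t$ and $t^\omega$ are nondecreasing along arcs. A *$\sigma$-approximation* returns a plan of value at most $\sigma z^*$. All data are rational, and $N$ denotes their encoding length.

We assume throughout that $0\le e_{ij}\le\bar e\le1$, and we set

$$\alpha=1-\bar e,\qquad \rho=1/\alpha,$$

with $\rho=\infty$ when $\bar e=1$. Thus $\alpha\le c_i(x)\le1$ on $\mathcal X$.

Every nominal schedule extends to any scenario: take $x^\omega=x$, disrupt exactly the activities with $t_i>H^\omega$, and start them sufficiently late. We may therefore discard scenarios of probability zero.

## 3 Hardness of Approximation

In this section $\bar e\in(0,1]$ is a fixed rational. We build a network in which the nominal schedule must leave some activities exposed to the disruption, and in which the exposed activities must satisfy a given formula.

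### 3.1 A Network for a Monotone Formula

Let $\Phi$ be a formula of AND and OR gates over a set $V$ of variables. A set $U\subseteq V$ *satisfies* $\Phi$ if setting exactly its members to true makes $\Phi$ true. Let $\tau(\Phi)$ be the least size of such a set.

We call $\Phi$ *regular* if all leaves have the same depth, and gates of equal depth have the same type and fan-in. Let $q$ and $r$ be the products of the fan-ins of the AND levels and of the OR levels, respectively. We always take $r\ge2$.

We represent $\Phi$ by a series-parallel graph, in the manner of classical switching networks. A leaf becomes one node, labeled by its variable. An AND gate becomes the disjoint union of its children's graphs. At an OR gate, we order the children's graphs and join every sink of each to every source of the next. A *chain* is a path from a source to a sink.

**Lemma 1.** *The graph of a regular formula $\Phi$ has the following properties.*

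*(a) Every chain has $r$ nodes and belongs to a partition of the nodes into $q$ chains.*

*(b) If $U$ satisfies $\Phi$, some set of nodes with labels in $U$ meets every chain exactly once.*

*(c) If $U$ does not satisfy $\Phi$, some chain has no label in $U$.*

*Proof of Lemma 1.* We use induction on subformulas, the case of a leaf being immediate.

At an AND gate, every chain lies in one child. Taking unions of the children's partitions gives (a), and taking unions of their node sets gives (b). For (c), use a child that is false.

At an OR gate, the chains are the concatenations of one chain from each child. Given a chain, partition each child so that the chain's piece is part number one, and concatenate equally numbered parts. This gives (a). For (b), use the node set of one true child. For (c), concatenate the chains supplied by the children, which are all false. □

Given an integer $\kappa\ge1$, take $R=2\kappa+3$ disjoint copies of this graph, and call their union the *core*. Put

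$$Q=Rq,\qquad A=\frac{2r^2}{\bar e},\qquad H=r+\alpha A,\qquad \beta=r+A,$$

$$F=\alpha A+\bar e\Big(r-1-\frac1Q\Big)>0,\qquad B=Q(r-1)+\kappa.$$

The activities are the core nodes, $S$, $T$, two further activities $w$ and $g$, and an activity $v_y$ for each $y\in V$. The arcs are as follows.

| Arc | Nominal length |
|---|---|
| from $S$ to each core source and to each $v_y$ | $0$ |
| within the core, and from each core sink to $w$ | $1$ |
| from each core node with label $y$ to $v_y$ | $A$ |
| from $w$ to $g$ | $F$ |
| from $g$ and from each $v_y$ to $T$ | $0$ |

Each core node $a$ has one crashing option, $x_a\in[0,1]$, with effectiveness $\bar e$ and unit cost. The activities $S,T,w,g$ have none. We specify the options of the $v_y$ later; they do not affect nominal arc lengths. A variable $y$ is *late* in a nominal schedule if $t_{v_y}>H$.

**Lemma 2.** *(a) If $\tau(\Phi)\le\kappa$, there is a nominal schedule that spends $Q(r-1)$, has at most $\kappa$ late variables, and starts every activity by time $\beta$. In this schedule, $T$ and the $v_y$ of late variables start strictly after $H$, and all other activities start strictly before $H$.*

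*(b) Every nominal schedule with $t_g\le H$ spends at least $Q(r-1)-1$ on the core, and its set of late variables satisfies $\Phi$.*

*Proof of Lemma 2.* (a) Apply Lemma 1(b) in every copy to a satisfying set of size at most $\kappa$, and let $Y$ be the union of the resulting node sets. By Lemma 1(a), the core has $Qr$ nodes and $|Y|=Q$. Fully crash the core nodes outside $Y$, and start every activity as early as possible.

Core nodes start by time $r-1$. Moreover, $t_w=r-\bar e(r-1)$ and $t_g=t_w+F=H-\bar e/Q$. If $y$ labels no node of $Y$, then $t_{v_y}\le r-1+\alpha A<H$. Otherwise $H<A\le t_{v_y}\le\beta$, because $\bar eA>r$. The latter case occurs for at least one variable and at most $\kappa$ variables, and it gives $H<t_T\le\beta$.

(b) For a chain $P$, write $x(P)=\sum_{a\in P}x_a$. From $r-\bar e\,x(P)+F\le t_g\le H$ we obtain

$$x(P)\ge r-1-1/Q.\tag{2}$$

Summing over a partition of the core into $Q$ chains proves the first claim.

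Suppose that the late variables do not satisfy $\Phi$. By Lemma 1(c), each copy has a chain $P$ with no late label. For every $a\in P$, the arc of length $A$ gives $A(1-\bar ex_a)\le H$, and so

$$x_a\ge1-\frac{r}{\bar eA}=1-\frac1{2r}.$$

Hence $x(P)\ge r-\frac12$, which exceeds the bound in (2) by more than $\frac12$. Extend $P$ to a partition of its copy, and apply (2) to the other chains. The total spending is at least $Q(r-1)-1+R/2=B+\frac12$, a contradiction. □

### 3.2 A Single Scenario

Let $\Omega=\{1\}$, $p^1=1$, and $H^1=H$. Give each $v_y$ the same crashing option as a core node. For a parameter $\Delta>0$, set $d^1=\Delta$ on every arc into $T$, and set $d^1=0$ elsewhere.

**Lemma 3.** *If $\tau(\Phi)\le\kappa$, this instance has a plan of value at most $\beta+\alpha\Delta$. In any plan of value $z<\Delta$, the set $U$ of late variables satisfies $\Phi$, and*

$$z\ge\Big(1-\frac{\kappa+1}{|U|}\Big)\Delta.$$

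*Proof of Lemma 3.* Follow the schedule of Lemma 2(a), and use the remaining $\kappa$ units after the disruption to crash each late $v_y$ fully. Only the start of $T$ needs to change, and $t_T^1\le\beta+\alpha\Delta$.

Now consider a plan with $z<\Delta$. Since $g$ cannot be crashed, we must have $G_g^1=0$ and hence $t_g\le H$. By Lemma 2(b), $U$ satisfies $\Phi$, and the core receives at least $Q(r-1)-1$ units.

Every core node starts by time $H-F<H$, so its crashing decision carries over to the scenario. At most $\kappa+1$ units remain for the late activities $v_y$, all of which are disrupted. One of them receives at most $(\kappa+1)/|U|$, and its arc into $T$ gives the bound. □

We use the following theorem of Dinur et al. (2005). For every fixed $r\ge3$ and $\varepsilon>0$, it is NP-hard to approximate minimum vertex cover in $r$-uniform hypergraphs within a factor $r-1-\varepsilon$. A vertex cover is exactly a satisfying set of the regular formula $\bigwedge_{f}\bigvee_{y\in f}y$, where $f$ ranges over the edges.

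**Theorem 4.** *Fix a rational $\bar e\in(0,1]$, an integer $K\ge1$, and a constant $\sigma$ with $1\le\sigma<\rho$. Unless P = NP, model (1) with $K$ scenarios has no polynomial-time $\sigma$-approximation. This holds even if $p^0=0$, all $d^\omega_{ik}$ are nonnegative, and each activity has at most one option, with effectiveness $\bar e$ and unit cost.*

*Proof of Theorem 4.* First let $K=1$. Since $\sigma\alpha<1$, there is an integer $\gamma\ge3$ with

$$\sigma(\alpha+1/\gamma)<1-2/\gamma.$$

Given a $(\gamma+2)$-uniform hypergraph with formula $\Phi$, run the supposed algorithm on the instance above with $\Delta=\gamma\beta$, once for each $\kappa=1,\dots,|V|$. These instances have polynomial size.

For $\kappa=\tau(\Phi)$, Lemma 3 shows that the returned plan has value

$$z\le\sigma(\alpha+1/\gamma)\Delta<(1-2/\gamma)\Delta.$$

Its late variables therefore form a vertex cover $U$ with $(\kappa+1)/|U|>2/\gamma$, and so $|U|<\gamma\kappa$. The smallest cover found is thus a $\gamma$-approximation, which implies P = NP by the theorem of Dinur et al.

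For larger $K$, use $K$ equally likely copies of the scenario. The optimal value is unchanged, and restricting a plan to its best copy does not increase its value. □

The plan constructed in Lemma 3 starts no activity exactly at time $H$. Theorem 4 therefore holds under any rule for classifying such activities.

### 3.3 Many Scenarios

We keep the network of Section 3.1, but give the $v_y$ no crashing options. Let $\Omega=V$, so that $K=|V|$. Every scenario has probability $1/K$ and time $H$. Scenario $y$ adds $K\beta$ to the arcs $(g,T)$ and $(v_y,T)$, and changes nothing else.

**Lemma 5.** *If $\tau(\Phi)\le\kappa$, this instance has $z^*\le(\kappa+1)\beta$. Any plan of value $z$ yields, in polynomial time, a satisfying set of size at most $z/\beta$.*

*Proof of Lemma 5.* Under the schedule of Lemma 2(a), scenario $y$ ends by time $\beta+K\beta$ if $y$ is late, and by time $\beta$ otherwise. Averaging proves the first claim.

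If a plan has $t_g>H$, then $z\ge K\beta$, and we return $V$. Otherwise its late variables satisfy $\Phi$ by Lemma 2(b), and each contributes at least $\beta$ to $z$. □

To obtain a sharp bound, we need formulas with a large gap. Zuckerman (2007) constructs, for every constant $\delta>0$, polynomial-time extractors for $n$-bit sources of min-entropy $\delta n$, with $O(n)$ seeds, error $1/4$, and at least $\delta n/2$ output bits. Truncating the output gives the following statement.

> For fixed $\delta\in(0,1)$ and large $n$, let $V=\{0,1\}^{\lfloor\delta n/2\rfloor}$. There is a polynomial-time map taking each $a\in\{0,1\}^n$ to a nonempty set $\Gamma(a)\subseteq V$ of size $O(n)$, such that the sets of any $2^{\delta n}$ or more distinct strings cover more than half of $V$.

The next lemma follows the ideas of Umans (1999) and Marx (2013). We include a proof to record the parameters we need.

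**Lemma 6.** *Fix an integer $h\ge2$. Let $\psi$ be a 3-CNF formula on $\nu$ variables, with $\nu$ large, and let $n=\lceil\nu/h\rceil$. In time $2^{O(n)}$, with an absolute constant in the exponent, we can either conclude that $\psi$ is unsatisfiable or construct a regular formula $\Phi$ with $K=2^{\lfloor n/(2h)\rfloor}$ variables and at most $2^{7n}$ leaves, such that:*

- *if $\psi$ is satisfiable, then $\tau(\Phi)\le C_hn$, where $C_h$ is an integer depending only on $h$;*
- *otherwise, $\tau(\Phi)>K/2$.*

*Proof of Lemma 6.* Pad the variables of $\psi$ and split them into $h$ blocks of size $n$. Regard an assignment to a block as an integer $a\in[0,2^n)$. Take $\Gamma$ with $\delta=1/h$, and put $\ell=2^{\lceil n/h\rceil}$ and $M=n\ell^2$. Define

$$\Phi=\bigwedge_{\pi}\ \bigvee_{u\in\{0,\dots,\pi-1\}^h}\ \bigwedge_{\chi}\ \bigvee_{(b,a)}\ \bigwedge_{y\in\Gamma(a)}y.$$

Here $\pi$ ranges over the first $M$ primes, and $\chi$ ranges over the clauses of $\psi$. The pair $(b,a)$ ranges over blocks $b$ and assignments $a\equiv u_b\pmod\pi$ to block $b$ that make a literal of $\chi$ true. We omit any $u$ for which some inner disjunction is empty.

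Suppose that $(a_1,\dots,a_h)$ satisfies $\psi$. For each $\pi$, the vector with $u_b=a_b\bmod\pi$ is retained, and its subformula is satisfied by $\bigcup_b\Gamma(a_b)$. This proves the first claim. It also shows that $\psi$ is unsatisfiable if some prime retains no vector.

Conversely, suppose that $U$ satisfies $\Phi$ and $|U|\le K/2$. Then $\mathcal L=\{a:\Gamma(a)\subseteq U\}$ has fewer than $\ell$ members. The product of their positive pairwise differences is less than $2^M$, so it has fewer than $M$ prime factors. Hence the members of $\mathcal L$ are distinct modulo one of our primes $\pi$.

Choose a vector $u$ whose subformula under this prime is true. Assign to block $b$ the unique member of $\mathcal L$ congruent to $u_b$, or any value if there is none. Every clause of $\psi$ is then satisfied.

Finally, repeat children as needed to make $\Phi$ regular with $r\ge2$. The $M$th prime is at most $M^2$, so the five fan-ins are at most $M$, $M^{2h}$, $O(\nu^3)$, $h2^n$, and $O(n)$. For fixed $h\ge2$, their product is at most $2^{6n}n^{O(1)}$, which is at most $2^{7n}$ for large $n$. □

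ETH (Impagliazzo and Paturi 2001) asserts that, for some $c>0$, no algorithm decides 3SAT on $\nu$ variables in time $O(2^{c\nu})$.

**Theorem 7.** *Fix a rational $\bar e\in(0,1]$, and let $K$ be part of the input. Model (1) has no polynomial-time approximation with constant ratio unless P = NP, and none with ratio $o(K/\log K)$ unless ETH fails. Both statements hold for equally likely scenarios with a common disruption time and nonnegative delays.*

*Proof of Theorem 7.* Given a constant ratio $\sigma$, apply Lemma 5 to a hypergraph formula, trying every $\kappa$. At $\kappa=\tau(\Phi)$ we obtain a cover of size at most $\sigma(\kappa+1)\le2\sigma\kappa$. For $r=\lceil2\sigma\rceil+2$, this implies P = NP.

Given a ratio $f(K)=o(K/\log K)$, apply Lemma 5 to the formula of Lemma 6 with $\kappa=C_hn$. For fixed $h$ we have $\kappa=O(\log K)$. If $\psi$ is satisfiable and $\nu$ is large, the algorithm returns a value at most

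$$f(K)(\kappa+1)\beta\le K\beta/2.$$

If $\psi$ is unsatisfiable, every plan has value greater than $K\beta/2$. We have decided 3SAT in time $2^{O(\nu/h)}$, where the constant in the exponent does not depend on $h$. A large enough $h$ contradicts ETH. □

### 3.4 A Disruption at Time Zero

In Yang and Morton's reduction, yes-instances have value 2. Their informal discussion gives 3 as the value of a no-instance. However, assigning $2/3$ of a unit to each clause activity always achieves a value of at most $7/3$. Their theorem is unaffected, but the gap is at most $7/6$. In the same setting, a different reduction excludes every finite ratio.

**Proposition 8.** *For $\bar e=1$, it is NP-hard to decide whether $z^*=0$, even if $\Omega=\{1\}$, $p^1=1$, and $H^1=0$.*

*Proof of Proposition 8.* We reduce from the NP-complete problem of deciding whether a graph $(V,E)$ has a clique of size $\kappa\ge2$ (Karp 1972). We may assume that there are no isolated vertices and that $\mu=|E|-\binom\kappa2>0$.

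Create an activity for every vertex $u$ and every edge $f$. The arcs $(S,u)$ have $D=d^1=0$. The arcs $(u,f)$ with $u\in f$ have $D=1$ and $d^1=-1$. The arcs $(f,T)$ have $D=0$ and $d^1=1$. Each vertex and edge has one option, with effectiveness and upper bound 1. Its cost is $\mu$ for a vertex and $\kappa$ for an edge, and $B=\kappa\mu$.

Given a clique, fully crash its vertices in the nominal schedule and use earliest start times. The clique's edges start at time zero. Set $G^1=0$ on these edges and on $S$, and set $G^1=1$ elsewhere. In the scenario, fully crash only the other $\mu$ edges. Then $t^1=0$ is feasible.

Conversely, in a plan of value zero, every disrupted edge is fully crashed in the scenario, so there are at most $\mu$ of them. At least $\binom\kappa2$ edges therefore have $t_f=0$. Their endpoints are fully crashed in the nominal schedule, so there are at most $\kappa$ endpoints. They form a clique of size $\kappa$. □

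Unlike Theorem 4, this proposition relies on negative changes in duration and on the treatment of ties in (1d) and (1e).

## 4 An Approximation Algorithm

We now assume that $\bar e<1$. A plan *meets* the targets $C=(C^\omega)_{\omega\in\Omega}$ if $t_T^\omega\le C^\omega$ for every $\omega$. We first show how to come within a factor $\rho$ of any achievable targets, in all scenarios at once. We then search over targets.

### 4.1 Decisions Forced by the Targets

Call an arc *$\omega$-null* if $D_{ik}=D_{ik}^\omega=0$. Let $L_k^\omega$ be the length of a longest path from $k$ to $T$ under $D^\omega$. Define

$$\Lambda_k^\omega=\max\{D_{kl}^\omega+L_l^\omega:(k,l)\in\mathcal A\text{ is not }\omega\text{-null}\},$$

where an empty maximum is zero. We separate out null arcs because the model allows a disrupted activity to precede an undisrupted one when both start at time $H^\omega$.

**Lemma 9.** *Every plan has the following properties.*

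*(a) If $G_i^\omega=1$ and $(i,k)$ is not $\omega$-null, then $k$ and all its descendants are disrupted in scenario $\omega$.*

*(b) If $G_k^\omega=1$, then $t_T^\omega\ge H^\omega+\alpha\Lambda_k^\omega$.*

*(c) If $G_i^\omega=0$, $(i,k)\in\mathcal A$, and $t_i+\alpha D_{ik}>H^\omega$, then $t_T^\omega\ge t_i+\alpha(D_{ik}+L_k^\omega)$.*

*Proof of Lemma 9.* In (a), both $t_i$ and $t_i^\omega$ are at least $H^\omega$. Since $\alpha>0$, either $t_k$ or $t_k^\omega$ exceeds $H^\omega$. The same then holds for every descendant of $k$, and (1d) rules out $G^\omega=0$ for these activities.

For (b), sum (1c) along a path attaining $\Lambda_k^\omega$, all of whose activities are disrupted by (a). If the maximum is empty, use $t_T^\omega\ge t_k^\omega\ge H^\omega$.

In (c) we have $t_k>H^\omega$, so $k$ and its descendants are disrupted. Sum (1c) along $(i,k)$ and a path attaining $L_k^\omega$, using $t_i^\omega=t_i$. □

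Given targets $C$, define the set of activities that must escape disruption $\omega$:

$$Z^\omega=\{k:H^\omega+\alpha\Lambda_k^\omega>C^\omega\}.$$

We also grow a set $W^\omega$ of activities that must wait for disruption $\omega$. The current sets $W^\omega$ determine release times and uncrashed start times by

$$\underline t_k=\max\big(\{0\}\cup\{H^\omega:k\in W^\omega\}\big),\qquad E_k=\max\Big\{\underline t_k,\ \max_{(i,k)\in\mathcal A}(E_i+D_{ik})\Big\}.$$

**Algorithm 1** (constructing a plan from targets $C$).

1. Start with every $W^\omega$ empty. Apply the following rules in a fixed order, updating $\underline t$ and $E$, until no set changes.
   - (R1) Add $i$ to $W^\omega$ if some arc $(i,k)$ satisfies both $\alpha(E_i+D_{ik})>H^\omega$ and $\alpha(E_i+D_{ik}+L_k^\omega)>C^\omega$.
   - (R2) If $i\in W^\omega$ and $(i,k)$ is not $\omega$-null, add $k$ and its descendants to $W^\omega$.
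2. Minimize $t_T$ subject to (1b), $t\ge\underline t$, and $t_k\le H^\omega$ for all $\omega$ and all $k\in Z^\omega$. If this linear program is infeasible, report failure. Otherwise keep the optimal $x$, and replace $t$ by the earliest start times allowed by $x$ and $\underline t$.
3. Set $x^\omega=x$. Set $G_k^\omega=1$ exactly when $t_k>H^\omega$ or $k\in W^\omega$. If $G_k^\omega=0$, put $t_k^\omega=t_k$. For the other activities, in topological order, put

$$t_k^\omega=\max\Big\{H^\omega,\ \max_{(i,k)\in\mathcal A}\big[t_i^\omega+(D_{ik}+d_{ik}^\omega G_i^\omega)c_i(x)\big]\Big\}.\tag{3}$$

Step 1 makes at most $K|I|$ additions, so the algorithm runs in polynomial time. The replacement in step 2 can only decrease start times. It preserves feasibility and optimality, and it ensures that $t\le E$.

**Lemma 10.** *If Algorithm 1 does not report failure, its output is a plan.*

*Proof of Lemma 10.* Constraints (1b), (1d), and (1e) hold by construction. Constraint (1c) holds on arcs into disrupted activities by (3), and on arcs between undisrupted activities by (1b).

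Fix $\omega$, and let $I'$ consist of the undisrupted activities and their ancestors. All members of $I'$ have $t_i\le H^\omega$. Thus a disrupted $i\in I'$ belongs to $W^\omega$ and has $t_i=H^\omega$. Every arc from such an $i$ to a member of $I'$ is $\omega$-null, since otherwise (R2) would put an undisrupted activity in $W^\omega$.

We claim that $t^\omega=t$ on $I'$, and we use induction in topological order. Only a disrupted $k\in I'$ needs checking. In (3), an undisrupted predecessor contributes at most $t_k=H^\omega$. A disrupted predecessor contributes exactly $H^\omega$, because its arc is null. Hence $t_k^\omega=H^\omega=t_k$.

An arc from a disrupted activity to an undisrupted one is therefore null, and both of its ends start at time $H^\omega$ in the scenario. So (1c) holds on these arcs as well. □

**Lemma 11.** *Suppose that some plan, denoted by hats, meets the targets $C$. Then Algorithm 1 returns a plan with $t_T\le\hat t_T$ and $t_T^\omega\le\rho C^\omega$ for every $\omega$.*

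*Proof of Lemma 11.* Lemma 9(b) gives $\hat G_k^\omega=0$ on $Z^\omega$. We show by induction over step 1 that $\hat G_i^\omega=1$ on $W^\omega$.

The induction hypothesis gives $\hat t\ge\underline t$, and summing (1b) along paths then gives $\hat t\ge\alpha E$. If (R1) added an activity with $\hat G_i^\omega=0$, Lemma 9(c) would yield

$$\hat t_T^\omega\ge\alpha(E_i+D_{ik}+L_k^\omega)>C^\omega,$$

a contradiction. Rule (R2) is justified by Lemma 9(a).

It follows that $W^\omega\cap Z^\omega=\emptyset$, and that $(\hat t,\hat x)$ is feasible in step 2. Thus the algorithm returns a plan with $t_T\le\hat t_T$. In this plan, no member of $Z^\omega$ is disrupted in scenario $\omega$.

Fix $\omega$, and first suppose that $G_T^\omega=0$. Then $t_T^\omega=t_T\le H^\omega$, which suffices if $H^\omega\le C^\omega$. If instead $H^\omega>C^\omega$, then $T\in Z^\omega$, and so $t_T\le\hat t_T=\hat t_T^\omega\le C^\omega$.

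Now suppose that $G_T^\omega=1$. Trace the maximum in (3) backward from $T$ for as long as a disrupted predecessor attains it. We obtain a path of disrupted activities from some $k$ to $T$. At its first activity, either $t_k^\omega=H^\omega$, or $t_k^\omega=t_i+D_{ik}c_i(x)$ for an undisrupted predecessor $i$. If $\lambda$ is the length of the path under $D^\omega$, then $t_T^\omega\le t_k^\omega+\lambda$.

Let $k'$ be the tail of the first arc of the path that is not $\omega$-null, or let $k'=T$ if there is no such arc. Since $k'\notin Z^\omega$,

$$\lambda\le\Lambda_{k'}^\omega\le\rho(C^\omega-H^\omega).$$

If $t_k^\omega\le\rho H^\omega$, adding the two bounds gives $t_T^\omega\le\rho C^\omega$.

Otherwise the undisrupted predecessor $i$ exists, and $E_i+D_{ik}\ge t_k^\omega>\rho H^\omega$. The first condition of (R1) holds, but $i\notin W^\omega$, so the second condition fails. Therefore

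$$t_T^\omega\le E_i+D_{ik}+L_k^\omega\le\rho C^\omega.\qquad\square$$

### 4.2 Selecting the Targets

Our first search is over the finitely many values at which Algorithm 1 can change its behavior. The second groups scenarios to trade accuracy for time, a familiar way to gain a logarithmic factor; compare Berman and Karpinski (2002) for linear equations.

**Theorem 12.** *Let $0\le\bar e<1$. Model (1) has:*

*(a) a $\rho$-approximation that runs in time $N^{O(K)}$;*

*(b) for each fixed rational $\varepsilon\in(0,1]$ and every integer $m$ with $1\le m\le K$, a $(1+\varepsilon)m\rho$-approximation that runs in time $(11/\varepsilon)^{\lceil K/m\rceil}N^{O(1)}$.*

*Proof of Theorem 12.* Let hats denote an optimal plan. In both parts we run Algorithm 1 on a list of target vectors and return the best plan found.

(a) At every point in step 1, $E_i$ has the form $\theta+\operatorname{dist}(l,i)$. Here $\theta$ is zero or a disruption time, $l$ is $i$ or an ancestor of $i$, and $\operatorname{dist}$ is the longest-path length under $D$.

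Let $\mathcal C^\omega$ consist of zero, all numbers $H^\omega+\alpha\Lambda_k^\omega$, and all numbers

$$\alpha\big(\theta+\operatorname{dist}(l,i)+D_{ik}+L_k^\omega\big),\qquad(i,k)\in\mathcal A.$$

This set has polynomial size. Algorithm 1 uses $C^\omega$ only to test whether members of $\mathcal C^\omega$ exceed it. Rounding $C^\omega$ down to the nearest member therefore leaves the run unchanged.

Enumerate $\prod_\omega\mathcal C^\omega$. One run coincides with the run for $C^\omega=\hat t_T^\omega$. By Lemma 11, its value is at most

$$p^0\hat t_T+\rho\sum_\omega p^\omega\hat t_T^\omega\le\rho z^*.$$

(b) Fixing $G$ turns (1) into a linear program. Hence $z^*$ is zero or lies between $2^{-P}$ and $2^P$, where $P$ is polynomial in $N$. The zero target vector handles $z^*=0$. Otherwise, by trying powers of two, we may assume that we know $\zeta$ with $z^*\le\zeta\le2z^*$.

Split $\Omega$ into $s=\lceil K/m\rceil$ groups $\Omega_1,\dots,\Omega_s$ of size at most $m$, and put $\eta=\varepsilon\zeta/(2s)$. Enumerate the nonnegative integer vectors $(n_1,\dots,n_s)$ with $\sum_jn_j\le s(1+2/\varepsilon)$. Their number is

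$$\binom{s+\lfloor s(1+2/\varepsilon)\rfloor}{s}\le(11/\varepsilon)^s.$$

For each vector, use the targets $C^\omega=n_j\eta/p^\omega$ for $\omega\in\Omega_j$.

Let $u_j=\max_{\omega\in\Omega_j}p^\omega\hat t_T^\omega$. Since $\sum_ju_j\le z^*\le\zeta$, the vector with $n_j=\lceil u_j/\eta\rceil$ is enumerated. The optimal plan meets its targets, and

$$\sum_\omega p^\omega C^\omega\le m\sum_j(u_j+\eta)\le m\Big(\sum_\omega p^\omega\hat t_T^\omega+\varepsilon z^*\Big).$$

Lemma 11 now gives a plan of value at most $(1+\varepsilon)m\rho z^*$. □

Taking $\varepsilon=1$ and $m=\lceil K/\log_2(K+1)\rceil$ in part (b) gives a polynomial running time and ratio $O(\rho K/\log K)$. Combining Theorem 12 with Theorems 4 and 7 yields our main result.

**Corollary 13.** *Fix a rational $\bar e\in(0,1)$, and consider model (1) with $e_{ij}\le\bar e$ for all options.*

*(a) For each fixed $K\ge1$, ratio $1/(1-\bar e)$ is achievable in polynomial time. No smaller constant ratio is achievable unless P = NP.*

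*(b) When $K$ is part of the input, ratio $O(K/\log K)$ is achievable in polynomial time. No ratio $o(K/\log K)$ is achievable unless ETH fails.*

## 5 Conclusions

The approximability of crashing under a disruption is governed by the effectiveness of crashing and by the number of scenarios. For example, with the effectiveness $1/2$ used in Yang and Morton's experiments, the threshold for general instances with a fixed number of scenarios is exactly 2. The algorithm that attains the threshold may postpone activities, but it never revises a crashing decision after the disruption.

Two questions remain. The lower bounds in Corollary 13 use arcs of different lengths leaving the same activity, and we have not determined the thresholds when durations depend only on the activity. We have also not treated the variant in which a disruption affects activities already in progress.
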